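# Limit Laws for Co-occurrence Counts in Binary Matrices with Arbitrary Row and Column Sums

Claude

*Autonomous unpublished manuscript*

**Key Words:** binary matrices, co-occurrence, central limit theorem, half-plane property, interchange walk

**Abstract:** We study the number $T$ of columns in which two given rows of a uniformly random binary matrix with fixed row and column sums both contain a 1. For every feasible choice of sums, we show that $T$ is distributed as a sum of independent random variables with values in $\{0,1,2\}$. Hence, if $T$ has standard deviation $\sigma>0$, its distribution function is within $1.12/\sigma$ of a normal one. We also show that every sum of bounded local functions of a fixed number of rows is asymptotically normal, provided its standard deviation grows faster than the logarithm of the number of columns. Both results allow arbitrary structural zeros and cell weights.

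## 1. Introduction:

Let $M$ be chosen uniformly from the $m\times n$ matrices of 0s and 1s having row sums $r_1,\ldots,r_m$ and column sums $s_1,\ldots,s_n$. For distinct rows $a$ and $b$, put
$$T_{ab}=\sum_{j=1}^n M_{aj}M_{bj}.$$
We want to know the distribution of $T_{ab}$.

The question comes from ecology. Rows stand for species and columns for habitats, so $T_{ab}$ counts the habitats that two species share. Following Connor and Simberloff [6], one looks for competition by comparing the observed count with its law under $M$. Krebs [13] studied the interchange walk as a way of simulating the probability $P[T_{ab}>t]$. Fu, Qin and Wang [8] have since proved that this walk mixes rapidly for all row and column sums.

Rapid mixing does not describe the law being simulated. If only the row sums are fixed, $T_{ab}$ is hypergeometric, and is a sum of independent Bernoulli variables by a theorem of Vatutin and Mikhailov [18]. With both sets of sums fixed, distributional results have generally come from switchings or asymptotic enumeration, under sparseness or near-regularity assumptions. See McKay [15], Greenhill and McKay [10], and, for common neighbours in dense regular graphs, Isaev and Zhukovskii [12]. Barvinok [3] treats general sums, at the level of a law of large numbers for sums of entries. We know of no earlier limit theorem for $T_{ab}$ valid for all sums.

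Our first main result is that the generating function $E\,q^{T_{ab}}$ has no zeros with $\operatorname{Re}q>0$. It follows that $T_{ab}$ has the law of a sum of independent $\{0,1,2\}$-valued variables. In particular, it is asymptotically normal exactly when its variance $\sigma^2$ diverges, with error of the optimal order $1/\sigma$. The normal tail has small *relative* error out to $o(\sigma^{1/3})$ standard deviations. Feasibility is the only condition on the sums. The Jaccard, Sørensen and checkerboard indices of a pair are monotone functions of $T_{ab}$, so tests based on them are covered too.

Our second main result concerns any fixed number of species. It applies to sums of bounded terms, where each term involves boundedly many entries of those rows and each entry occurs in boundedly many terms. Examples are the number of habitats holding all of the species, the number holding exactly one, and the number of neighbouring habitats occupied by a given pair when each habitat has boundedly many neighbours. We find a zero-free region that is independent of the size and sums of the matrix. Asymptotic normality follows whenever $\sigma/\log n\to\infty$.

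Neither result gives a formula for the mean or variance. They reduce the tail probability, in the stated range, to these two moments, which are much cheaper to simulate than a rare event.

The passage from zeros to limit theorems goes back to Harper [11]. We use the half-plane form found in Lebowitz, Pittel, Ruelle and Speer [14], and a theorem of Michelen and Sahasrabudhe [16]. Lemmas 4 and 5 are standard in the theory of the half-plane property; see [4], [5] and Wagner [19]. That theory gives normal limits for linear counts, as in Ghosh, Liggett and Pemantle [9]. Here the statistics are nonlinear and are conditioned on several row sums. To impose those sums in Section 4 we shrink a sector once for each row, an idea used for partition constraints by Alimohammadi, Anari, Shiragur and Vuong [1].

Section 2 fixes notation and quotes three known theorems. Section 3 treats two species and Section 4 treats several; the main results are Theorems 6 and 8. Section 5 returns to the interchange walk.

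## 2. Definitions and Known Results:

Let $\mathfrak A$ be the set of binary matrices with row sums $\mathbf r$ and column sums $\mathbf s$, and let $N=\sum r_i$. We allow weights $w_{ij}\ge0$ and put
$$w(M)=\prod_{M_{ij}=1}w_{ij},\qquad Z=\sum_{M\in\mathfrak A}w(M).$$
We always assume $Z>0$. Probabilities and expectations refer to the law $w(M)/Z$ on $\mathfrak A$. The *uniform case* is $w_{ij}\equiv1$. A zero weight forbids a cell, so loopless directed graphs with given in-degrees and out-degrees are included.

Write $S(\gamma)=\{z\ne0:|\arg z|<\gamma\}$ and $\mathbb H=S(\pi/2)$. Let $e_s$ be the elementary symmetric polynomial of degree $s$, with $e_s=0$ for $s<0$. We use Hurwitz's theorem in the following form: on a connected open subset of $\mathbb C^p$, a locally uniform limit of zero-free holomorphic functions is zero-free or identically zero.

Let $\Phi$ be the standard normal distribution function and $\bar\Phi=1-\Phi$. If $V$ has mean $\mu$ and standard deviation $\sigma>0$, set
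$$\Delta(V)=\sup_x\,\bigl|P[V\le\mu+x\sigma]-\Phi(x)\bigr|.$$
The constants $c,C>0$, and those implied by $O(\cdot)$, are absolute.

**Theorem 1.** *If $V=\sum Y_i$ is a finite sum of independent variables and has variance $\sigma^2>0$, then*
$$\Delta(V)\le0.56\,\sigma^{-3}\sum E|Y_i-EY_i|^3.$$

**Proof:** See Shevtsova [17] for this form of the Berry–Esseen theorem.

**Theorem 2.** *Let $V$ take values in $\{0,\ldots,\ell\}$, where $\ell\ge2$, and have variance $\sigma^2>0$. If $0<\delta<1$ and $Ez^V\ne0$ for $|z-1|<\delta$, then $\Delta(V)\le C\log\ell/(\delta\sigma)$.*

**Proof:** See Michelen and Sahasrabudhe [16].

The *interchange walk* picks a uniform pair of distinct 1s, say in cells $(a,u)$ and $(b,v)$. It moves them to $(a,v)$ and $(b,u)$ if both of those cells hold 0, and otherwise stays put. It is reversible for the uniform law.

**Theorem 3.** *If $|\mathfrak A|\ge2$, the second largest eigenvalue of the interchange walk satisfies $1-\beta_1\ge4/N^2$.*

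**Proof:** Theorem 2.2 of [8] gives a gap of at least $\binom m2^{-1}\binom n2^{-1}$ for the chain making each available interchange with probability $\frac12\binom m2^{-1}\binom n2^{-1}$. Our walk makes each with probability $\binom N2^{-1}$, and the gap is proportional to this probability. ∎

## 3. Two Species:

We begin with a rule for extracting coefficients.

**Lemma 4.** *Let $\Omega\subset\mathbb C^p$ be open and connected, and let $F(\omega,z)=\sum_{l=0}^gF_l(\omega)z^l$, with each $F_l$ holomorphic. If $F$ has no zeros on $\Omega\times\mathbb H$, then each $F_l$ is zero-free or identically zero on $\Omega$.*

**Proof:** For fixed $\omega$, the roots of $F(\omega,\cdot)$ have nonpositive real part. Therefore $\operatorname{Re}(\partial_zF/F)\ge0$ on $\Omega\times\mathbb H$, and $\partial_zF+tF$ is zero-free there for every $t>0$. Letting $t\to0$ shows that $\partial_zF$ is zero-free or identically zero. By iteration, the same holds for $\partial_z^lF$. Finally, $l!\,F_l(\omega)=\lim_{t\downarrow0}\partial_z^lF(\omega,t)$, and Hurwitz's theorem applies once more. ∎

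Applying the lemma to $\prod_{i=1}^g(z+x_i)$ shows that $e_s(x_1,\ldots,x_g)\neq0$ on $\mathbb H^g$ for $0\le s\le g$.

Fix a set $K$ of rows. We first release the sums of these rows. Let $\mathfrak B\supset\mathfrak A$ consist of the binary matrices with column sums $\mathbf s$ and with row sum $r_i$ for every $i\notin K$. Let $\mathcal E$ be the set of cells of positive weight in the rows of $K$, and define
$$f(y)=\sum_{M\in\mathfrak B}w(M)\prod_{e\in\mathcal E}y_e^{M_e}.$$
This polynomial has degree at most one in each variable. It is homogeneous of degree $R=\sum_{a\in K}r_a$, since every matrix in $\mathfrak B$ has $N$ ones. We write $|M_a|$ for the sum of row $a$ of $M$.

**Lemma 5.** *If $\lambda y_e\in\mathbb H$ for some $\lambda\in\mathbb C$ and all $e\in\mathcal E$, then $f(y)\ne0$.*

**Proof:** By homogeneity we may take $\lambda=1$. The polynomial $f$ is the coefficient of $\prod_{i\notin K}z_i^{r_i}$ in
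$$\prod_{j=1}^n e_{s_j}\bigl((w_{aj}y_{aj})_{a\in K},\ (w_{ij}z_i)_{i\notin K}\bigr),\tag{1}$$
where arguments of weight zero are omitted. Since $Z>0$, the $j$th factor has at least $s_j$ arguments. Thus (1) is nonzero when all variables lie in $\mathbb H$.

Extract the required powers of the $z_i$ one at a time. None of the resulting polynomials is identically zero, because $f(1,\ldots,1)\ge Z>0$. By Lemma 4, each is zero-free. ∎

**Theorem 6.** *Let the sums and weights be arbitrary, subject to $Z>0$. For distinct rows $a,b$ and any set $J$ of columns, let $T=\sum_{j\in J}M_{aj}M_{bj}$. Then*
$$E\,q^T\ne0\qquad\text{whenever }\operatorname{Re}q>0.$$
*Consequently, $T$ has the law of a finite sum of independent random variables with values in $\{0,1,2\}$.*

**Proof:** Take $K=\{a,b\}$. A column with $w_{aj}w_{bj}=0$ contributes nothing to $T$, so we may remove it from $J$. Put
$$H(\alpha,\beta,q)=\sum_{M\in\mathfrak B}w(M)\,\alpha^{|M_a|}\beta^{|M_b|}q^{T(M)}.$$

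We first express $H$ as a value of $f$. For $j\in J$, choose complex numbers $\zeta_j,\zeta_j'$ satisfying
$$\zeta_j+\zeta_j'=w_{aj}\alpha+w_{bj}\beta,\qquad \zeta_j\zeta_j'=q\,w_{aj}w_{bj}\,\alpha\beta,\tag{2}$$
and set $y_{aj}=\zeta_j/w_{aj}$ and $y_{bj}=\zeta_j'/w_{bj}$. For $j\notin J$, set $y_{aj}=\alpha$ and $y_{bj}=\beta$. If $j\in J$ and $v=(w_{ij}z_i)_{i\notin K}$, the $j$th factor of (1) becomes
$$e_{s_j}(v)+(w_{aj}\alpha+w_{bj}\beta)\,e_{s_j-1}(v)+q\,w_{aj}w_{bj}\,\alpha\beta\,e_{s_j-2}(v).$$
This enumerates the possible columns, with an extra factor $q$ when both rows $a$ and $b$ are occupied. Hence $H(\alpha,\beta,q)=f(y)$.

Now let
$$\alpha=Ae^{i\psi},\qquad\beta=e^{-i\psi},\qquad q=Be^{i\theta},$$
where $A,B>0$, $|\psi|<\pi/4$ and $|\theta|<\pi/2$. Put $\lambda=e^{-i\theta/2}$. Since $|\psi|+|\theta|/2<\pi/2$, both $\lambda\alpha$ and $\lambda\beta$ lie in $\mathbb H$. By (2),
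$$\lambda\zeta_j+\lambda\zeta_j'\in\mathbb H,\qquad(\lambda\zeta_j)(\lambda\zeta_j')=AB\,w_{aj}w_{bj}>0.$$
The second relation says that $\lambda\zeta_j'$ is a positive multiple of the complex conjugate of $\lambda\zeta_j$. Their real parts therefore have the same sign, and the first relation makes that sign positive. So $\lambda y_e\in\mathbb H$ for every $e$, and Lemma 5 gives $H(\alpha,\beta,q)\ne0$.

The polynomial $H$ is homogeneous in $(\alpha,\beta)$, and $\alpha/\beta=Ae^{2i\psi}$ ranges over all of $\mathbb H$. Thus $H(z,1,q)$ is zero-free on $\mathbb H\times\mathbb H$. A matrix of $\mathfrak B$ with $|M_a|=r_a$ also has $|M_b|=r_b$, so the coefficient of $z^{r_a}$ is $Z\,Eq^T$. This is nonzero at $q=1$, and hence on all of $\mathbb H$ by Lemma 4.

It follows that $Eq^T$ is a positive constant times a product of factors
$$q+t\quad(t\ge0)\qquad\text{and}\qquad q^2-2(\operatorname{Re}\zeta)\,q+|\zeta|^2\quad(\operatorname{Re}\zeta\le0).$$
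Each factor has nonnegative coefficients. Divided by its value at 1, it is the generating function of a variable with values in $\{0,1,2\}$. ∎

**Corollary 7.** *Let $T$ be as in Theorem 6, with mean $\mu$ and variance $\sigma^2>0$.*

i. *$\Delta(T)\le1.12/\sigma$. Along any sequence of models, $\Delta(T)\to0$ if and only if $\sigma\to\infty$.*

ii. *For $t\ge0$, $\ P[|T-\mu|\ge t]\le2\exp\bigl(-t^2/(2\sigma^2+4t/3)\bigr)$.*

iii. *If $\sigma\ge1$ and $0\le x\le\sigma^{1/3}$, then*
$$\frac{P[T>\mu+x\sigma]}{\bar\Phi(x)}=1+O\Bigl(\frac{(1+x)^3}{\sigma}\Bigr),$$
*and the same estimate holds for $P[T<\mu-x\sigma]$.*

**Proof:** Write $T=\sum Y_i$ as in Theorem 6, so that $|Y_i-EY_i|\le2$. The bound in *i.* follows from Theorem 1. Conversely, Chebyshev's inequality shows that the integer-valued variable $T$ has an atom of mass at least $c/(1+\sigma)$. So $\Delta(T)\ge c/(2+2\sigma)$. Part *ii.* is Bernstein's inequality.

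For *iii.* we use Cramér's change of measure. Put $\Lambda(h)=\log Ee^{h(T-\mu)}$, and let $P_h$ be the law tilted by $e^{hT}$. Under $P_h$ the $Y_i$ are still independent and $\{0,1,2\}$-valued, so $|\Lambda'''|\le2\Lambda''$. At $h=x/\sigma\le1$ this gives
$$e^{-2h}\sigma^2\le\Lambda''(h)\le e^{2h}\sigma^2,\qquad\Lambda'(h)=x\sigma+O(x^2),\qquad\Lambda(h)=\tfrac12x^2+O(x^3/\sigma).$$

Let $U=(T-\mu)/\sigma-x$. By these estimates and Theorem 1, the distribution function of $U$ under $P_h$ is within $O((1+x^2)/\sigma)$ of $\Phi$. The function $e^{-xu}\mathbf 1_{u>0}$ has total variation at most 2. Therefore
$$P[T>\mu+x\sigma]=e^{\Lambda(h)-x^2}E_h[e^{-xU};U>0]
=e^{\Lambda(h)-x^2}\Bigl(e^{x^2/2}\bar\Phi(x)+O\Bigl(\frac{1+x^2}{\sigma}\Bigr)\Bigr).$$
The claim follows because $e^{x^2/2}\bar\Phi(x)\ge c/(1+x)$. For the lower tail, replace each $Y_i$ by $2-Y_i$. ∎

**Remark:** With structural zeros allowed, the half-plane in Theorem 6 cannot be replaced by a wider sector. Take $\nu$ pairs of columns, all with sum 2. Rows $a$ and $b$ have sum $\nu$ and may use every column. For each pair, add two rows of sum 1 that may use only that pair. Each pair contributes the factor $2q\alpha\beta+2(\alpha+\beta)^2$ to $H$, so
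$$Eq^{T_{ab}}\ \propto\ G_\nu(q)=\sum_{l=0}^{\nu}\binom\nu l\binom{2l}l q^{\nu-l}.$$
Already $G_2=q^2+4q+6$ has nonreal roots, so Bernoulli summands do not suffice. Moreover, $(z/\nu)^\nu G_\nu(\nu/z)$ converges locally uniformly to $e^{2z}I_0(2z)$, where $I_0$ is the modified Bessel function. The limit has purely imaginary zeros, so $G_\nu$ has roots whose arguments tend to $\pm\pi/2$. We do not know whether the roots are always real in the uniform case.

## 4. Several Species:

Let $K$ consist of $k\ge1$ rows, labelled $1,\ldots,k$. For positive integers $d$ and $D$, call a finite family of functions $\varphi_i$ of the matrix *$(d,D)$-local on $K$* if there are sets $S_i$ of cells in these rows such that

i. $\varphi_i$ depends only on the entries in $S_i$;

ii. $|S_i|\le d$ for every $i$;

iii. each cell belongs to at most $D$ of the sets $S_i$.

The sets may overlap and may meet several columns. Cells of weight zero always hold 0, so we may suppose that $S_i\subset\mathcal E$. Put
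$$\varepsilon=\frac{2^{-d(k+1)}}{12\,(dD)^2}.$$

**Theorem 8.** *Let the sums and weights be arbitrary, subject to $Z>0$.*

i. *If the complex functions $\delta_i$ are $(d,D)$-local on $K$ and $|\delta_i|<\varepsilon$, then $E\prod_i(1+\delta_i)\ne0$.*

ii. *If the real functions $\varphi_i$ are $(d,D)$-local on $K$, $|\varphi_i|\le1$, and $V=\sum\varphi_i$ has variance $\sigma^2>0$, then*
$$\Delta(V)\le\frac{C\log(2knD)}{\varepsilon\,\sigma}.$$

The substitution (2) is not available for such general statistics. In its place we show that, with no constraints on the entries, the perturbed generating function is zero-free on a sector covering most of the plane. Set $\eta=\pi/2^{k+1}$. For $\xi\in\{0,1\}^{\mathcal E}$, write $y^\xi=\prod y_e^{\xi_e}$.

**Lemma 9.** *For $\delta_i$ as in Theorem 8, the polynomial*
$$Q(y)=\sum_{\xi\in\{0,1\}^{\mathcal E}}y^\xi\prod_i\bigl(1+\delta_i(\xi)\bigr)$$
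*has no zeros on $S(\pi-\eta)^{\mathcal E}$.*

**Proof:** We use Dobrushin's induction [7]. If $z\in S(\pi-\eta)$ has argument $\theta$, then
$$|1+z|\ge\operatorname{Re}\bigl(e^{-i\theta/2}(1+z)\bigr)=(1+|z|)\cos(\theta/2)\ge2^{-(k+1)}(1+|z|),$$
because $\sin(\eta/2)\ge\eta/\pi$. Let $\langle\cdot\rangle$ denote integration against the complex product measure $y^\xi/\prod(1+y_e)$. Each of its factors has total mass 1 and total variation at most $2^{k+1}$. Put $L=dD$ and $\rho=1/(12L^2)$. Then, for any set $\gamma$ of indices,
$$\Bigl|\Bigl\langle\prod_{i\in\gamma}\delta_i\Bigr\rangle\Bigr|\le\bigl(\varepsilon\,2^{d(k+1)}\bigr)^{|\gamma|}=\rho^{|\gamma|}.$$

Join two indices when their sets $S_i$ meet, and let $\gamma^+$ be $\gamma$ together with its neighbours. Then $|\gamma^+|\le L|\gamma|$. There are at most $L^{2(t-1)}$ connected sets of size $t$ containing a given index, since each is the range of a walk of $2(t-1)$ steps from that index.

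For a set $I$ of indices, let $Q_I=\langle\prod_{i\in I}(1+\delta_i)\rangle$, so that $Q_\emptyset=1$. We claim that
$$|Q_I-Q_{I\setminus i}|\le\frac{|Q_{I\setminus i}|}{L+1}\qquad(i\in I).\tag{3}$$
This implies $|Q_{I\setminus i}|\le(1+1/L)|Q_I|$, so that no $Q_I$ vanishes.

Suppose (3) holds for all sets smaller than $I$. Expand the product defining $Q_I$, and group the terms containing $\delta_i$ according to the connected component $\gamma$ of $i$. Functions of disjoint sets of cells integrate separately, so
$$Q_I-Q_{I\setminus i}=\sum_{\substack{i\in\gamma\subset I\\ \gamma\text{ connected}}}\Bigl\langle\prod_{l\in\gamma}\delta_l\Bigr\rangle\,Q_{I\setminus\gamma^+}.$$
The set $I\setminus\gamma^+$ arises from $I\setminus i$ by deleting at most $L|\gamma|$ indices. The induction hypothesis therefore gives $|Q_{I\setminus\gamma^+}|\le e^{|\gamma|}|Q_{I\setminus i}|$. Hence
$$\frac{|Q_I-Q_{I\setminus i}|}{|Q_{I\setminus i}|}\le\sum_{t\ge1}L^{2(t-1)}(e\rho)^t=\frac{e}{(12-e)L^2}\le\frac1{L+1}.$$
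This proves (3). Taking $I$ to be the set of all indices proves the lemma. ∎

**Proof of Theorem 8:** Regard the finitely many values of the functions $\delta_i$ as complex variables. They range over an open polydisc $\mathcal D$. Define
$$H_0(x,\delta)=\sum_{M\in\mathfrak B}w(M)\prod_{a=1}^kx_a^{|M_a|}\prod_i\bigl(1+\delta_i(M)\bigr).$$

We first combine Lemmas 5 and 9 by a contraction of Asano's type [2]. Let $a(e)$ be the row of the cell $e$, and consider
$$f(y)\,\Bigl(\prod_{e\in\mathcal E}y_e\Bigr)\,Q\bigl((x_{a(e)}/y_e)_{e\in\mathcal E}\bigr).\tag{4}$$
This is a polynomial in $x$, $y$ and $\delta$. The term of $f$ indexed by $\xi'$ and the term of $Q$ indexed by $\xi$ together give $y_e$ the exponent $\xi_e'+1-\xi_e$. So the coefficient of $\prod_ey_e$ in (4) comes from the terms with $\xi'=\xi$, and equals $H_0$.

If every $x_a$ lies in $S(\pi/2-\eta)$ and every $y_e$ lies in $\mathbb H$, then $x_{a(e)}/y_e\in S(\pi-\eta)$. Hence (4) is nonzero there. Apply Lemma 4 to each $y_e$ in turn. No intermediate coefficient vanishes identically, since $H_0>0$ at $x=(1,\ldots,1)$, $\delta=0$. Thus $H_0$ is zero-free on $S(\pi/2-\eta)^k\times\mathcal D$.

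Next we restore the row sums. For $0\le l\le k-1$, let $H_l$ be the coefficient of $x_1^{r_1}\cdots x_l^{r_l}$ in $H_0$. It is homogeneous in $x_{l+1},\ldots,x_k$, and is not identically zero because $Z>0$. We claim that
$$H_l\ne0\quad\text{on}\quad S(\pi/2-2^l\eta)^{k-l}\times\mathcal D.\tag{5}$$
These sectors are nonempty, since $2^{k-1}\eta=\pi/4$.

We have proved (5) for $l=0$. Assume it for some $l\le k-2$, and let
$$x_{l+1}\in\mathbb H,\qquad x_{l+2},\ldots,x_k\in S(\pi/2-2^{l+1}\eta).$$
The arguments of these numbers lie in an interval of length less than $\pi-2^{l+1}\eta$. A common rotation therefore brings them all into $S(\pi/2-2^l\eta)$. By homogeneity and (5), $H_l$ is nonzero at the original point. Lemma 4, applied to $x_{l+1}$, now gives (5) for $l+1$.

In $\mathfrak B$, the first $k-1$ row sums determine the last. Hence
$$H_{k-1}=x_k^{r_k}\,Z\,E\prod_i(1+\delta_i),$$
and part *i.* follows.

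For part *ii.*, discard the constant $\varphi_i$. There remain $u$ terms, where $1\le u\le knD$. We may assume $\sigma\ge1$, as the bound is otherwise trivial. Put
$$\psi_i=\lfloor u\varphi_i\rfloor+u\in\{0,\ldots,2u\},\qquad W=\sum\psi_i\in\{0,\ldots,2u^2\}.$$
If $|z-1|<\varepsilon/(16u)$, then $|z^{\psi_i}-1|\le e^{\varepsilon/8}-1<\varepsilon$. Part *i.*, with $\delta_i=z^{\psi_i}-1$, shows that $Ez^W\ne0$ on this disc.

The variable $V'=W/u-u$ satisfies $0\le V-V'\le1$. Its mean is within 1 of the mean of $V$, and its standard deviation $\sigma'$ is within $1/2$ of $\sigma$. It follows that $\Delta(V)\le\Delta(V')+O(1/\sigma)$. Since $W$ has standard deviation $u\sigma'$, Theorem 2 gives
$$\Delta(V')=\Delta(W)\le\frac{16\,C\log(2u^2)}{\varepsilon\,\sigma'}.$$
As $\sigma'\ge\sigma/2$, this proves the theorem. ∎

**Corollary 10.** *Fix $k\ge2$. In a sequence of models, let $\mathbf T=(T_{ab})_{a<b\le k}$ have covariance matrix $\Sigma$, and suppose that the least eigenvalue $\lambda$ of $\Sigma$ satisfies $\lambda/\log^2(2n)\to\infty$. Then $\Sigma^{-1/2}(\mathbf T-E\mathbf T)$ converges in law to a standard normal vector.*

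**Proof:** For a unit vector $v$, put $\theta=\Sigma^{-1/2}v$ and $V=\theta\cdot\mathbf T/\|\theta\|_1$. Grouping by columns writes $V$ as the sum of a $(k,1)$-local family bounded by 1. Its standard deviation is $1/\|\theta\|_1\ge\sqrt\lambda/k$. Thus $\Delta(V)\to0$ by Theorem 8, and the Cramér–Wold theorem finishes the proof. ∎

**Remark:** Some dependence on $k$ is necessary in Theorem 8. Take an $n\times n$ matrix with all sums 1, and allow only the cells $(i,i)$ and $(i,i+1)$, with indices taken modulo $n$. There are two admissible matrices. The trace is then 0 or $n$ with equal probability, and is far from normal although $\sigma=n/2$. We do not know whether the logarithm is needed for fixed $k$, $d$ and $D$. Our proofs use homogeneity, and do not cover non-bipartite undirected graphs with given degrees.

## 5. Simulating Tail Probabilities:

A stationary chain needs at least of order $1/p$ steps to have a fair chance of visiting an event of probability $p$. For a normal tail at $x$ standard deviations, this grows at least as fast as $e^{x^2/2}$. Within the range of Corollary 7, a polynomial in $x$ suffices.

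Consider the uniform case. Let $M_0,\ldots,M_{\ell-1}$ be the interchange walk started from a uniform matrix, as the observed matrix is under the null hypothesis. Put
$$\hat\mu=\frac1\ell\sum_{i}T(M_i),\qquad\hat\sigma^2=\frac1\ell\sum_i\bigl(T(M_i)-\hat\mu\bigr)^2,\qquad\tau=\frac N{\sqrt\ell}.$$

**Proposition 11.** *Suppose $\sigma\ge1$. With probability at least $0.9$, the following holds for every $t=\mu+x\sigma$ with $0\le x\le\sigma^{1/3}$ and $(1+x)^2\tau\le c$:*
$$\frac{P[T>t]}{\bar\Phi\bigl((t-\hat\mu)/\hat\sigma\bigr)}=1+O\Bigl(\frac{(1+x)^3}{\sigma}+(1+x)^2\tau\Bigr).$$

**Proof:** By the spectral theorem and Theorem 3, the average of any function $g$ along the walk has variance at most $\tau^2\operatorname{Var}g$. Theorem 6 gives
$$E(T-\mu)^4\le3\sigma^4+4\sigma^2\le7\sigma^4.$$
Apply Chebyshev's inequality to the averages of $T$ and of $(T-\mu)^2$. If $\tau\le c$, then with probability at least $0.9$,
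$$\hat\mu=\mu+O(\sigma\tau),\qquad\hat\sigma=\sigma\bigl(1+O(\tau)\bigr).$$
On this event, $(t-\hat\mu)/\hat\sigma=x+O((1+x)\tau)$. The derivative of $\log\bar\Phi(v)$ is $O(1+|v|)$, so the denominator in the statement equals $\bar\Phi(x)\bigl(1+O((1+x)^2\tau)\bigr)$. Part *iii.* of Corollary 7 completes the proof. ∎

Suppose, then, that $\sigma\to\infty$ and $x=o(\sigma^{1/3})$. For $0<\epsilon<1$, a run of $O(N^2(1+x)^4/\epsilon^2)$ steps determines $P[T>\mu+x\sigma]$ to relative error $\epsilon+o(1)$, with probability at least $0.9$, for any feasible row and column sums. The same argument applies to the lower tail.

## References:

[1] Alimohammadi, Y., Anari, N., Shiragur, K. and Vuong, T.-D. (2021) Fractionally Log-Concave and Sector-Stable Polynomials: Counting Planar Matchings and More. *Proceedings of the 53rd ACM Symposium on Theory of Computing.*

[2] Asano, T. (1970) Theorems on the Partition Functions of the Heisenberg Ferromagnets. *Journal of the Physical Society of Japan.* **29.**

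[3] Barvinok, A. (2010) On the Number of Matrices and a Random Matrix with Prescribed Row and Column Sums and 0–1 Entries. *Advances in Mathematics.* **224.**

[4] Borcea, J., Brändén, P. and Liggett, T. M. (2009) Negative Dependence and the Geometry of Polynomials. *Journal of the American Mathematical Society.* **22.**

[5] Choe, Y., Oxley, J. G., Sokal, A. D. and Wagner, D. G. (2004) Homogeneous Multivariate Polynomials with the Half-Plane Property. *Advances in Applied Mathematics.* **32.**

[6] Connor, E. F. and Simberloff, D. (1979) The Assembly of Species Communities: Chance or Competition? *Ecology.* **60.**

[7] Dobrushin, R. L. (1996) Estimates of Semi-invariants for the Ising Model at Low Temperatures. *American Mathematical Society Translations, Series 2.* **177.**

[8] Fu, W., Qin, Q. and Wang, G. (2026) Spectral Gap for the Binary Fixed-Margin Swap Chain. arXiv:2606.22636.

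[9] Ghosh, S., Liggett, T. M. and Pemantle, R. (2017) Multivariate CLT Follows from Strong Rayleigh Property. *Proceedings of ANALCO 2017.*

[10] Greenhill, C. and McKay, B. D. (2009) Random Dense Bipartite Graphs and Directed Graphs with Specified Degrees. *Random Structures and Algorithms.* **35.**

[11] Harper, L. H. (1967) Stirling Behavior is Asymptotically Normal. *Annals of Mathematical Statistics.* **38.**

[12] Isaev, M. and Zhukovskii, M. (2025) On the Maximum Number of Common Neighbours in Dense Random Regular Graphs. *European Journal of Combinatorics.*

[13] Krebs, W. B. (1992) Markov Chain Simulations of Binary Matrices. Florida State University Technical Report No. M-864.

[14] Lebowitz, J. L., Pittel, B., Ruelle, D. and Speer, E. R. (2016) Central Limit Theorems, Lee–Yang Zeros, and Graph-Counting Polynomials. *Journal of Combinatorial Theory, Series A.* **141.**

[15] McKay, B. D. (1981) Subgraphs of Random Graphs with Specified Degrees. *Congressus Numerantium.* **33.**

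[16] Michelen, M. and Sahasrabudhe, J. (2019) Central Limit Theorems and the Geometry of Polynomials. arXiv:1908.09020.

[17] Shevtsova, I. G. (2010) An Improvement of Convergence Rate Estimates in the Lyapunov Theorem. *Doklady Mathematics.* **82.**

[18] Vatutin, V. A. and Mikhailov, V. G. (1982) Limit Theorems for the Number of Empty Cells in an Equiprobable Scheme for Group Allocation of Particles. *Theory of Probability and its Applications.* **27.**

[19] Wagner, D. G. (2009) Weighted Enumeration of Spanning Subgraphs with Degree Constraints. *Journal of Combinatorial Theory, Series B.* **99.**
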